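\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{Identifying outliers when the tail is unknown:\\ an exact criterion and an optimal tail-adjusted boxplot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that the regular observations in a sample are only known to belong to some max-domain of attraction. Can the outliers be identified as well as by an oracle who knows the regular distribution? For the Fr\'echet and Gumbel domains, and outliers with a monotone likelihood ratio, we show that this is possible if and only if the contamination sets in abruptly, in the sense of an explicit condition on the ratio of the contaminated tail to the regular tail. One boxplot fence succeeds in all such cases. It controls the false discovery rate asymptotically in every max-domain, with an unknown extreme value index and without second order, symmetry or shape conditions on the regular distribution. For heavy tails it remains optimal when the oracle is out of reach: whatever the monotone contamination, a rule that flags a larger and diverging number of points cannot guarantee a smaller false discovery proportion than the nominal one. In the Weibull domain abruptness is not enough, and we give a sufficient condition with a sharp constant.
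\end{abstract}

\section{Introduction}

A point drawn outside the whiskers of a boxplot is read as an observation that does not belong with the others. The reading is only as good as the tail model behind the whiskers. An exponential observation exceeds the upper fence of Tukey \cite{tukey} with probability $3^{-3/2}/4$, so that a clean sample of size $10^4$ shows about 480 outliers. Hubert and Vandervieren \cite{hv} corrected the fence for skewness. Bhattacharya and Beirlant \cite{bb}, building on \cite{bks}, argued that the correction should come from the tail itself, and used trimmed Hill statistics to construct a tail-adjusted boxplot for all max-domains of attraction.

The theorems in \cite{bb} describe the test statistic for samples without outliers, under a second order condition. The behaviour under contamination is examined by simulation. This leaves open the question behind the proposal: {\em does the extreme value condition carry enough information to tell which observations are outliers?} \\

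\noindent Write $\bar F=1-F$, let $\Lambda=-\log\bar F$ be the cumulative hazard function, and let $Q$ be its inverse. Then $F$ belongs to the max-domain of attraction with extreme value index (EVI) $\xi\in\mathbb R$ if and only if, for some positive function $a$,
\begin{equation}\label{e:mda}
\frac{Q(s+v)-Q(s)}{a(s)}\to h_\xi(v):=\int_0^v e^{\xi u}\,du\qquad\text{as } s\to\infty,\text{ for all }v\in\mathbb R;
\end{equation}
see Theorem 1.1.6 in \cite{dhf}. The cases $\xi>0$, $\xi=0$ and $\xi<0$ are the Fr\'echet, Gumbel and Weibull domains.

Let the data come from $H=(1-\varepsilon)F+\varepsilon G$, where $G$ is the distribution of the outliers. An oracle who knows $F$ can apply the procedure of Benjamini and Hochberg \cite{bh} to the $p$-values $\bar F(X_i)$, and so control the false discovery rate (FDR). Without $F$, one has to decide how much of the observed tail $\bar H$ is regular. The unknown quantity is
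\begin{equation}\label{e:phi}
\varphi(s)=\log\frac{\bar H(Q(s))}{\bar F(Q(s))}.
\end{equation}
Condition \eqref{e:mda} only constrains $F$ over bounded ranges of $s$. This suggests that growth of $\varphi$ within a bounded range can be recognized, while growth that is spread thinly over a long range can pass for a property of $F$. We show that this distinction decides the problem.

\begin{itemize}
\item For $\xi\ge0$ and outliers with a monotone likelihood ratio, the oracle can be matched if and only if the small increments of $\varphi$ have a negligible sum (Theorem \ref{t:iff}).
\item An explicit fence controls the FDR asymptotically for every $\xi\in\mathbb R$, whenever the outliers have a smaller hazard rate than the regular data (Theorem \ref{t:valid}). It matches the oracle in all the cases just described (Theorem \ref{t:power}).
\item For $\xi>0$ this fence is optimal under every monotone contamination, including those for which no rule can match the oracle (Theorem \ref{t:heavy}).
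\end{itemize}

\noindent Learning the null distribution from the data being tested was advocated by Efron \cite{efron}. The closest earlier result is that of Roquain and Verzelen \cite{rv}, from whom we take the question of mimicking the oracle and the two-point approach to lower bounds. They find the sparsity boundary for a normal null with unknown mean and variance and arbitrary outliers, and also treat location families of known shape. One-sided normal outliers are studied in \cite{cdrv}. The nonparametric guarantees that we know of in the literature use a symmetric null \cite{bc,ac} or a clean reference sample \cite{bates}. Boxplots with FDR control were introduced in \cite{glt}. They are developed under normality, and their extension to wider classes of distributions is put forward as a problem in \cite{tong}. Generalized Pareto fits are a common way to set anomaly thresholds \cite{siffer,hf}, but we know of no FDR guarantee for them when the fitted tail is itself contaminated.

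Several ingredients are borrowed. Conservative extrapolation under hazard rate assumptions goes back to Barlow and Proschan \cite{bp}, and our local fits are of the type introduced by Pickands \cite{pickands}. The martingale argument for the FDR is due to Storey, Taylor and Siegmund \cite{sts}. Giving the regular component as much of a mixture as it can take is the idea of Patra and Sen \cite{ps}, and the splitting of a measure into clusters and a vanishing part follows Lions \cite{lions}. \\

\noindent Section \ref{s:main} contains the criterion, the algorithm and its properties. In section \ref{s:ex} we work out examples in each of the three domains. The proofs are collected in the Appendix.

\section{Identifying outliers under extreme value conditions}\label{s:main}

\subsection{On the possibility of matching the oracle}

Let $X_1,\dots,X_n$ be independent. Each is regular, with distribution $F=F_n$, with probability $1-\varepsilon_n$, and otherwise is an outlier with distribution $G=G_n$. Both distributions are continuous, and $F$ is strictly increasing on its support, an interval with right endpoint $x_+\le\infty$. The index $n$ is dropped when no confusion can arise. Throughout, $k=k_n$ is a given power of two with $k\to\infty$ and $k/n\to0$, for instance $k\approx n/\log n$.

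A {\em model with index $\xi$} is a sequence $(F_n,G_n,\varepsilon_n)$ with the following properties.
\begin{itemize}
\item[(M1)] Relation \eqref{e:mda} holds for $Q_n$ and some $a_n>0$, as $\min(n,s)\to\infty$.
\item[(M2)] The expected number of outliers satisfies $n\varepsilon_n=o(k)$.
\item[(M3)] The ratio $\bar G_n/\bar F_n$ is nondecreasing on $(-\infty,x_+)$.
\end{itemize}
For a fixed $F$, (M1) is exactly the domain of attraction condition. Letting $F$ depend on $n$ makes the positive results uniform, and is also used in the negative ones. Condition (M3) says that the hazard rate of the outliers is at most that of the regular data. A model is {\em monotone} if $H$ has a nondecreasing density with respect to $F$ on $(-\infty,x_+)$. This monotone likelihood ratio property implies (M3).

A {\em rule} selects a set $\cR\subset\{1,\dots,n\}$ from the data, possibly with randomization. Its false discovery proportion $\FDP$ is the number of regular observations in $\cR$ divided by $|\cR|\vee1$, and $\FDR=\EE(\FDP)$. A rule has {\em level $\alpha$} if $\limsup_n\FDR\le\alpha$ in every model. With $R(x)=\#\{i:X_i>x\}$, the {\em oracle fence} is
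\begin{equation}\label{e:oracle}
\tau_\alpha=\inf\{x:\ n\bar F(x)\le\alpha\,(R(x)\vee1)\},\qquad 0<\alpha<1.
\end{equation}
The set $\cB_\alpha=\{i:X_i>\tau_\alpha\}$ is almost surely the Benjamini--Hochberg rejection set. We say that {\em the oracle can be matched} in a given model if, for all $0<\alpha<\alpha'<1$ and $\nu>0$, some rule of level $\alpha'$ satisfies
$$\liminf_n\PP(\cR\supseteq\cB_\alpha)\ge1-\nu$$
in that model. The rule may be tailored to the model.

Under (M3) the function $\varphi_n$ in \eqref{e:phi} is continuous and nondecreasing, with $\varphi_n(0)=0$. For integers $j\ge0$ and for $M>0$ put
$$\Delta_j=\varphi_n(j+1)-\varphi_n(j),\qquad J_n(M)=\{j:\ j+1\le\log n,\ \varphi_n(j+1)\le M\}.$$
The set $J_n(M)$ is the part of the sample range where the outliers have not yet taken over. We call a model {\em abrupt} if
\begin{equation}\label{e:abrupt}
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\sum_{j\in J_n(M)}\min(\Delta_j,\eta)=0\qquad\text{for every }M>0.
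\end{equation}
In words, almost all the growth of $\varphi_n$ over this range takes place in a bounded number of unit intervals.

\begin{theorem}\label{t:iff}
In a monotone model with $\xi\ge0$, the oracle can be matched if and only if the model is abrupt. Abruptness is necessary for every $\xi\in\mathbb R$, even if the level is only required to hold in monotone models with the same index.
\end{theorem}

\noindent{\bf Remark 2.1.} Condition \eqref{e:abrupt} does not involve $\xi$ or the speed of convergence in \eqref{e:mda}, and it is unchanged by increasing transformations of the data. \\

\noindent An ordering assumption such as (M3) cannot simply be dropped.

\begin{proposition}\label{p:order}
Let $k\ge n^{9/10}$, and suppose that a rule has $\limsup_n\FDR\le\alpha$ whenever {\rm(M1)} and {\rm(M2)} hold. In the model $\bar F(x)=e^{-x}$, $\bar G(x)=e^{-x/2}$, $\varepsilon=n^{-1/4}$, it then satisfies $\limsup_n\PP(\cR\ne\emptyset)\le2\alpha$, although $|\cB_\alpha|\to\infty$ in probability.
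\end{proposition}

\subsection{Algorithm for the fence}

Write $Y_m=X_{n-m+1,n}$ for the $m$th largest observation, and $\cK=\{1,2,4,\dots,k\}$. The algorithm builds a lower bound $\widehat\Lambda$ for $\Lambda$, moving outward from $Y_k$. It uses a margin $\delta\in(0,1]$ and an error probability $\beta\in(0,1)$. \\

\noindent{\bf An upper estimate of $\xi$.} Add the margin to the Pickands estimator:
$$\gamma=\delta+\log_2\frac{Y_k-Y_{2k}}{Y_{2k}-Y_{4k}}.$$

\noindent{\bf Local extrapolations.} The variable $W_m=\bar H(Y_m)$ has the Beta$(m,n-m+1)$ distribution. For $m=2^i\le2k$, let $[w_m^-,w_m^+]$ be the central interval of this distribution with probability $1-\beta/((i+1)(i+2))$. For $m\in\cK$ let $c_m=\min\{1,\log(w_{2m}^-/w_m^+)\}$. If $c_m\ge1/2$, put
\begin{equation}\label{e:T}
T_m(x)=h_\gamma^{-1}\Big(h_{-\gamma}(c_m)\,\frac{x-Y_m}{Y_m-Y_{2m}}\Big)-\delta,\qquad x\ge Y_m,
\end{equation}
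where $h_\gamma^{-1}(y)=\infty$ when $1+\gamma y\le0$. If $c_m<1/2$, put $T_m=0$. Apart from the margins, $T_m$ is the cumulative hazard beyond $Y_m$ of a generalized Pareto tail fitted through $Y_{2m}$ and $Y_m$. Under (M3), outliers can only make this fit more conservative. \\

\noindent{\bf Accumulating the evidence.} When more points exceed $Y_m$ than an earlier extrapolation allows, the surplus must be due to outliers. Since $\varphi$ is nondecreasing, this evidence can be carried forward. Starting from $\widehat\varphi_k=0$, define for $m=k,k/2,\dots,1$
\begin{align}
\widehat\varphi_m&=\max\Big\{\widehat\varphi_{2m},\ \max_{l\in\cK,\,l>m}L_l(Y_m)+\log w_m^-\Big\}\qquad(m<k),\label{e:rec1}\\
L_m(x)&=-\log w_m^++\widehat\varphi_m+T_m(x),\qquad x\ge Y_m.\label{e:rec2}
\end{align}

\noindent{\bf Tail-adjusted boxplot.} With $\widehat\Lambda(x)=\max\{L_m(x):m\in\cK,\ Y_m\le x\}$, the fence is
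\begin{equation}\label{e:fence}
\widehat\tau_\alpha=\inf\{x\ge Y_k:\ ne^{-\widehat\Lambda(x)}\le\alpha\,(R(x)\vee1)\}.
\end{equation}
Observations above $\widehat\tau_\alpha$ are flagged, and the upper whisker ends at the largest remaining one. The construction is equivariant under changes of location and scale.

\subsection{Level and optimality of the fence}

\begin{theorem}\label{t:valid}
Fix $\alpha,\beta$ and $\delta$. In every model, for every $\xi\in\mathbb R$, the fence $\widehat\tau_\alpha$ satisfies
$$\limsup_n\FDR\le\alpha+\beta\qquad\text{and}\qquad\liminf_n\PP(\widehat\tau_\alpha\ge\tau_\alpha)\ge1-\beta.$$
\end{theorem}

In a clean sample the FDR is the probability of flagging anything, which is the type 1 error considered in \cite{bb}. The next result bounds the fence from the other side. It does not require monotonicity.

\begin{theorem}\label{t:power}
Fix $\beta$ and $0<\alpha<\alpha'<1$. Then
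\begin{equation}\label{e:match}
\lim_{\delta\downarrow0}\ \liminf_n\PP(\widehat\tau_{\alpha'}\le\tau_\alpha)=1
\end{equation}
\begin{itemize}
\item when $\xi\ge0$ and the model is abrupt;
\item when $\xi<0$, the ratio $\bar G_n/\bar F_n^{\,1-\vartheta}$ is nondecreasing on $(-\infty,x_+)$ for some fixed $\vartheta>|\xi|$, and either $\xi>-1/2$ or $|\cB_\alpha|\to\infty$ in probability.
\end{itemize}
\end{theorem}

For a given model of this kind one can therefore let $\delta$ and $\beta$ tend to zero so slowly that $\tau_\alpha\le\widehat\tau_\alpha\le\tau_{\alpha-o(1)}$ with probability tending to one.

When the model is not abrupt, the oracle is too strong a benchmark. For heavy tails the fence then achieves what can still be achieved.

\begin{theorem}\label{t:heavy}
Consider any monotone model with $\xi>0$. Fix $\alpha$ and $\beta$, and let $\delta=\delta_n\to0$ and $r_n\to\infty$. There is a monotone model $(F_n^\circ,G_n^\circ,\varepsilon_n^\circ)$, with the same index and the same data distribution $H_n$, in which
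\begin{enumerate}
\item the oracle fence $\tau^\circ$ satisfies $\PP(\widehat\tau_\alpha\le\tau^\circ_{\alpha_n})\to1$ for some $\alpha_n\to\alpha$;
\item every rule satisfies $\PP\big(|\cR|>R(\widehat\tau_\alpha)\vee r_n,\ \FDP\le\alpha''\big)\to0$ for all $\alpha''<\alpha$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark 2.2.} Suppose a competing rule has $\PP(|\cR|>r_n,\ \FDP>\alpha'')\to0$ in all monotone models, for some $\alpha''<\alpha$. Part 2 holds for every sequence $\delta_n\to0$, and the law of the data is the same in both models. Hence, in every monotone model with $\xi>0$,
$$\lim_{\delta\downarrow0}\ \limsup_n\PP\big(|\cR|>R(\widehat\tau_\alpha)\vee r_n\big)=0.$$
So every such competitor is dominated by the fences with a fixed margin, each of which is valid in all models by Theorem \ref{t:valid}.

\section{Outlier scenarios}\label{s:ex}

We first note a simple sufficient condition. Put $y(s)=\varepsilon\,\bar G(Q(s))e^{s}$, so that $e^{\varphi}=1-\varepsilon+y$ and $\varphi(s)\le y(s)\le\varepsilon e^s$. Suppose that, for a fixed $\vartheta>0$, the hazard rate of $G$ is at most $1-\vartheta$ times that of $F$ on $\{1/n\le\bar F\le\sqrt\varepsilon\}$. Write $J_n(M)=\{0,\dots,N-1\}$. The terms with $e^{j+1}<\varepsilon^{-1/2}$ contribute at most $\sqrt\varepsilon$ to the sum in \eqref{e:abrupt}. The others satisfy $\Delta_j\le y(j+1)\le e^{M-\vartheta(N-1-j)}$. By dominated convergence the model is abrupt.

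\subsection{Case $\xi>0$}

We consider mixture versions of the two inflation mechanisms in \cite{bb}. For {\em exponentiated outliers} take $\bar G=\bar F^{1/L}$ with $L=L_n>1$. If $F$ is a Pareto distribution on $(1,\infty)$, this is the law of $X^L$. The model is monotone. Assume $\varepsilon n^{1-1/L}\to\infty$, so that the oracle flags a diverging number of points. Then
$$\text{the oracle can be matched if and only if }\liminf_nL_n>1.$$
Indeed, the hazard ratio is $1/L$, which gives abruptness when $\liminf L_n>1$. Along a subsequence with $L_n\to1$ we have $\Delta_j\le1-1/L_n\to0$ and $\sum_{j\in J_n(1)}\Delta_j\to1$, so that \eqref{e:abrupt} fails. The same argument applies when $\xi=0$.

For {\em scaled outliers} take $\bar F(x)=x^{-1/\xi}$ and let $G$ be the law of $CX$, with $C=C_n>1$. Then $y(s)=\varepsilon\min(e^s,C^{1/\xi})$ grows geometrically and afterwards stays constant. The model is thus abrupt for every sequence $C_n$.

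\subsection{Case $\xi=0$}

Take the sparse normal mixture of \cite{dj}, with $F=N(0,1)$, $G=N(\sqrt{2r\log n},1)$ and $\varepsilon=n^{-b}$, and let $k\approx n/\log n$. The normal hazard rate at $x$ lies between $x$ and $1+\max(x,0)$. On the relevant range the hazard ratio is therefore at most $\max(1-\sqrt r,0)+o(1)$, and the model is abrupt for all $r>0$ and $0<b<1$. By Remark 2.1, the fence still matches the oracle after an unknown continuous increasing transformation of the data, as long as the transformed $F$ is in a max-domain with $\xi\ge0$. Lognormal and Student data are examples.

\subsection{Case $\xi<0$}

Let $-1\le\xi<0$, $b=1/|\xi|$, $\bar F(x)=(1-x)^b$ and $\bar H(x)=(1-(1-\varepsilon)x)^b$ for $x\ge0$ up to the respective endpoints. On $[0,1)$ the density ratio $dH/dF$ is nondecreasing and starts at $1-\varepsilon$, so under (M2) this defines a monotone model. Here $e^{\varphi(s)}=(1-\varepsilon+\varepsilon z)^b$ with $z=e^{s/b}$, and the model is abrupt. Moreover $y$ is convex in $z$ and nonpositive at $z=0$, so $y/z$ is nondecreasing. This is the ratio condition of Theorem \ref{t:power} with $\vartheta=|\xi|$.

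If $n\varepsilon^b\to\infty$, the oracle flags a diverging number of points beyond $1$. But $H$ is a rescaled copy of $F$, so the data are also a clean sample. A rule of level $\alpha'$ then flags anything at all with probability at most $\alpha'+o(1)$. Thus abruptness is not sufficient in the Weibull domain, and the inequality $\vartheta>|\xi|$ cannot be weakened.

\section{Conclusion}

In the Fr\'echet and Gumbel domains, the first order extreme value condition can replace knowledge of the regular distribution exactly when a monotone contamination is abrupt. The fence \eqref{e:fence} attains this limit, keeps its level in all three domains, and is optimal for heavy tails under every monotone contamination.

For $\xi<0$ we have a necessary condition and a sufficient condition, but no characterization. Groups of extremes with reduced spread, which are also considered in \cite{bb}, violate (M3) and are not covered. The results are asymptotic, and we have not studied the choice of $\delta$ or the power in small samples.

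\appendix
\section{Appendix: Proofs of the Theorems}

For $m\in\cK\cup\{2k\}$ write $s_m=\Lambda(Y_m)$ and $\varphi_m=s_m+\log W_m$. Then $\varphi_m=\varphi(s_m)$ if $Y_m<x_+$, and $\varphi_m=\infty$ otherwise. By (M3), $\varphi_m\ge\varphi_{2m}\ge0$. The convergence in (M1) is locally uniform in $v$, because $Q$ is monotone.

We twice use the following law of large numbers. Let $S(x)$ be a sum of independent nonincreasing random functions with values in $[0,1]$, and let $\EE S$ be continuous. If $r_n\to\infty$, then
\begin{equation}\label{e:lln}
\sup\big\{|S(x)/\EE S(x)-1|:\ \EE S(x)\ge r_n\big\}\to0\quad\text{in probability.}
\end{equation}
Indeed, ${\rm Var}\,S\le\EE S$. For $\kappa>0$, apply Chebyshev's inequality at $x=-\infty$ and at the points where $\EE S=r_n(1+\kappa)^i$, and interpolate by monotonicity.

\subsection{Proof of Theorem \ref{t:valid}}

By (M2), $\bar F(Y_{ik})=W_{ik}+O(\varepsilon)=(ik/n)(1+o_\PP(1))$ for $i=1,2,4$. Since $h_\xi(\log2)/h_{-\xi}(\log2)=2^\xi$, (M1) gives
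\begin{equation}\label{e:pick}
\gamma-\delta\to\xi\quad\text{in probability.}
\end{equation}

\begin{lemma}\label{l:potter}
Fix $\delta\in(0,1]$ and $\gamma_0>\xi$. If $n$ and $s$ are large enough, then for all $\gamma\ge\gamma_0$, $c\in[1/2,1]$ and $v\ge0$,
$$q(v):=\frac{Q(s+v)-Q(s)}{Q(s)-Q(s-c)}\le\frac{h_\gamma(v+\delta)}{h_{-\gamma}(c)}.$$
\end{lemma}

\begin{proof}
The right side increases with $\gamma$, so take $\gamma=\gamma_0$ and choose $\gamma'\in(\xi,\gamma)$. The ratio of consecutive unit increments of $Q$ tends to $e^\xi$. Hence, for large $n$ and $s$, $q(j+1)-q(j)\le Ce^{\gamma'j}$ for all integers $j\ge0$. Choose an integer $V$ such that
$$Ce^{\gamma'j}\le\frac1{h_{-\gamma}(1)}\int_{j+\delta/2}^{j+\delta}e^{\gamma u}\,du\qquad\text{for }j\ge V.$$
On $[0,V]$, $q(v)$ converges uniformly to $h_\xi(v)/h_{-\xi}(c)$, and so is eventually below $h_\gamma(v+\delta/2)/h_{-\gamma}(c)$. For $v>V$, add to the bound at $V$ the increments with $V\le j\le v$. The corresponding integrals run over disjoint subintervals of $[V+\delta/2,v+\delta]$.
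\end{proof}

Let $E$ be the event that $\gamma\ge\xi+\delta/2$ and that $W_m\in[w_m^-,w_m^+]$ for all $m\in\cK\cup\{2k\}$. Then $\liminf_n\PP(E)\ge1-\beta$. We claim that, for large $n$,
\begin{equation}\label{e:lower}
\widehat\Lambda(x)\le\Lambda(x)\quad\text{for all }x\ge Y_k,\text{ on }E.
\end{equation}
Take $m\in\cK$ with $Y_m<x_+$ and $c_m\ge1/2$. Then $s_m\ge-\log w_k^+\to\infty$, and
$$s_m-s_{2m}=\log(W_{2m}/W_m)+\varphi_m-\varphi_{2m}\ge c_m.$$
So $Q(s_m)-Q(s_m-c_m)\le Y_m-Y_{2m}$. For finite $v\in[0,T_m(x)]$, Lemma \ref{l:potter} and \eqref{e:T} now give $Q(s_m+v)\le x$. Thus $\Lambda(x)\ge s_m+T_m(x)$ for $x\ge Y_m$. For the remaining $m$ this inequality is trivial.

If $\widehat\varphi_m\le\varphi_m$, it follows from \eqref{e:rec2} that $L_m\le\Lambda$. If $L_l\le\Lambda$, then $L_l(Y_m)+\log w_m^-\le\varphi_m$ for $m<l$. Induction along \eqref{e:rec1}, starting from $\widehat\varphi_k=0$, proves \eqref{e:lower}. In particular $\widehat\tau_\alpha\ge\tau_\alpha$ on $E$.

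Let $R_0(x)$ count the regular observations above $x$. Put $Z(x)=R_0(x)/\bar F(x)$ for $x<x_+$, and $Z(x)=0$ for $x_+\le x\le\infty$. Consider the filtration generated by the outlier labels and the observations not exceeding $x$. In it, $Z$ is a nonnegative right-continuous supermartingale with mean at most $n$, and $\widehat\tau_\alpha$ is a stopping time. Hence $\EE Z(\widehat\tau_\alpha)\le n$. When the infimum in \eqref{e:fence} is finite, it is attained, by right-continuity. So \eqref{e:lower} gives $\FDP\le\alpha Z(\widehat\tau_\alpha)/n$ on $E$, and $\FDR\le\alpha+\PP(E^c)$. \hfill$\Box$

\subsection{The accuracy of one extrapolation}

From here on $\beta$ is fixed and $\delta=\delta_n\to0$. To obtain \eqref{e:match}, it is enough to show that the probability in it tends to one for every such sequence. Let $t=\Lambda(\tau_\alpha)$. Since $\bar F$ is continuous and $R$ is nonincreasing and right-continuous,
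\begin{equation}\label{e:eq}
ne^{-t}=\alpha\,(R(\tau_\alpha)\vee1),\qquad\text{and so}\qquad t\le\log(n/\alpha).
\end{equation}

\begin{lemma}\label{l:typical}
Fix $\nu>0$ and $\sigma\in(0,1/2)$. There are a constant $C_0$ and events $E_n$ with $\liminf_n\PP(E_n)\ge1-\nu$ such that, uniformly on $E_n$,
\begin{enumerate}
\item $\gamma\to\xi$ and $t-\log(n/k)\to\infty$;
\item $|\log(nw/m)|\le\omega_m:=C_0m^{-\sigma}$ for $w\in\{W_m,w_m^-,w_m^+\}$ and $m\in\cK\cup\{2k\}$;
\item $n\bar H(x)\le\alpha e^M(R(x)\vee1)$ for $x\ge Y_k$, where $M=C_0+\log(2/\alpha)$.
\end{enumerate}
In particular, for large $n$ we have $\tau_\alpha\ge Y_k$ and $\varphi(t)\le M$ on $E_n$.
\end{lemma}

\begin{proof}
The statement on $\gamma$ follows from \eqref{e:pick}. Choose $j_n\to\infty$ with $n\varepsilon=o(j_n)$ and $j_n=o(k)$. By \eqref{e:lln}, $R(x)/(n\bar F(x))\to1$ in probability, uniformly on $\{n\bar F(x)\ge j_n\}$. So $t>\log(n/j_n)$ with probability tending to one. This step does not use (M1).

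Chebyshev's inequality gives $\PP(|(n+1)W_m/m-1|>m^{-\sigma})\le m^{2\sigma-1}$. For $m=2^i$ this is summable in $i$, and eventually smaller than $\beta/(2(i+1)(i+2))$. This gives part 2 for all $m$ above a constant. The other $m$ are handled by enlarging $C_0$, since $nW_m$ has a gamma limit law.

For part 3, let $m$ be the smallest power of two exceeding $R(x)$. Then $Y_m\le x$ and $m\le2(R(x)\vee1)$, so part 2 applies to $\bar H(x)\le W_m$. The final assertion follows from \eqref{e:eq}.
\end{proof}

We work on $E_n$ from now on. For $Y_m<x_+$ put
$$\mu_m=\varphi_m-\varphi_{2m},\qquad d_m=\varphi_m-\widehat\varphi_m.$$
So $\mu_m$ measures the disturbance of the $m$th fit, and $d_m$ is the contamination that has gone unnoticed. By \eqref{e:rec1},
\begin{equation}\label{e:skip}
d_m\le\varphi_m,\qquad d_l\le d_m+\varphi_l-\varphi_m\quad(l\le m).
\end{equation}

\begin{lemma}\label{l:link}
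There are $\zeta_0,C_1>0$, depending only on $\xi$, with the following property. Fix $V>0$. Uniformly on $E_n$, over $0\le v\le V$, and over $m\in\cK$ with $Y_m<x_+$ and $\mu_m+\omega_m\le\zeta_0$,
\begin{equation}\label{e:link}
L_m(Q(s_m+v))\ge s_m+v-d_m-\rho,\qquad\rho=C_1(\mu_m+\omega_m)h_{-\xi}(v)+2\omega_m+o(1).
\end{equation}
If moreover $s_m+v=s_l$ for some $l\in\cK$ with $l<m$, then
\begin{equation}\label{e:link2}
d_l\le d_m+\rho+2\omega_l.
\end{equation}
\end{lemma}

\begin{proof}
Both $c_m$ and $s_m-s_{2m}$ lie within $\mu_m+2\omega_m$ of $\log2$, and hence in $[1/2,1]$ when $\zeta_0$ is small. Since $s_m\ge\log(n/k)-C_0$, (M1) shows that the argument of $h_\gamma^{-1}$ in \eqref{e:T} equals
$$\frac{h_{-\xi}(c_m)}{h_{-\xi}(s_m-s_{2m})}\,h_\xi(v)+o(1).$$
For suitable $C_1$ and $\zeta_0$, the fraction is at least $1-C_1(\mu_m+\omega_m)/2\ge1/2$. For $\theta\in[1/2,1]$,
$$\frac{d}{d\theta}\,h_\xi^{-1}(\theta h_\xi(v))=\frac{h_\xi(v)}{1-\theta+\theta e^{\xi v}}\le2h_{-\xi}(v).$$
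The function $h_\gamma^{-1}(y)$ is nondecreasing in $y$, and uniformly continuous in $(\gamma,y)$ near $\{\xi\}\times[0,h_\xi(V)]$. Therefore
$$T_m(Q(s_m+v))\ge v-C_1(\mu_m+\omega_m)h_{-\xi}(v)-o(1).$$
Now \eqref{e:link} follows from $-\log w_m^+\ge s_m-\varphi_m-2\omega_m$. Then \eqref{e:link2} follows from \eqref{e:rec1} and $\log w_l^-\ge\varphi_l-s_l-2\omega_l$.
\end{proof}

\subsection{Proof of Theorem \ref{t:power}}

By \eqref{e:eq} and \eqref{e:fence}, it suffices to show that
\begin{equation}\label{e:goal}
\limsup_n\big(t-\widehat\Lambda(\tau_\alpha)\big)\le0
\end{equation}
for every choice of one outcome from each $E_n$. This is a deterministic statement. We pass to a subsequence along which the upper limit is a limit.

Put $\bar s_m=\log(n/m)$ and $C_2=C_0+M$. If $\bar s_m<t-C_2$, then $W_m>e^{M-t}\ge\bar H(\tau_\alpha)$, so that $s_m<t$ and $\varphi_m\le M$. Hence
\begin{equation}\label{e:loc}
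|s_m-\bar s_m|\le C_2\qquad\text{whenever }\bar s_m<t-C_2.
\end{equation}

\noindent{\em Case $\xi\ge0$.} Fix $\kappa>0$, and choose $\eta$ such that the sum in \eqref{e:abrupt} is eventually at most $\kappa$. Mark the point $t$, and all points $j+1\le t$ with $j\in J_n(M)$ and $\Delta_j>\eta$. There are at most $1+M/\eta$ marks. Each exceeds $\log(n/k)$ by a diverging amount, by Lemma \ref{l:typical}, (M2) and $\eta<\varphi(j+1)\le\varepsilon e^{j+1}$.

Along a further subsequence, the number of marks is constant and each distance between two marks is bounded or diverges. The unit intervals indexed by $J_n(M)$ cover $[0,t]$, except for a final piece of length at most $1+\log(1/\alpha)$. So there are constants $p$ and $A$ and points $z_1<\dots<z_p=t$, with $z_1-\log(n/k)\to\infty$ and $z_{r+1}-z_r\to\infty$, such that the measure $d\varphi$ gives mass at most $\kappa$ to
$$O=[0,t]\setminus\bigcup_{r=1}^p(z_r-A,z_r).$$

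Let $K>A+2C_2+1$ be a large integer, and let $\kappa_r$ be the mass of $[z_r-4K,z_r-A]$. For large $n$ these intervals are disjoint subsets of $O$, so $\sum_r\kappa_r\le\kappa$. At least $K$ ranks $m\in\cK$ have $\bar s_m\in[z_r-3K,z_r-K]$. By \eqref{e:loc}, their intervals $[s_{2m},s_m]$ lie in $[z_r-4K,z_r-A]$. One of these ranks, $m_r$, therefore satisfies
$$\mu_{m_r}\le\kappa_r/K,\qquad\omega_{m_r}\le\omega^*:=C_0(\alpha e^K)^{-\sigma},$$
where we used $m_r\ge ne^{K-t}\ge\alpha e^K$. Since $h_{-\xi}(v)\le v$, Lemma \ref{l:link} with $V=5K$ applies to $m_r$ with error
$$\rho_r\le5C_1\kappa_r+(5C_1K+2)\,\omega^*+o(1).$$

For $r<p$ choose $l_r\in\cK$ with $\bar s_{l_r}\in[z_r+C_2,z_r+C_2+1]$. Then $l_r\to\infty$, and for large $n$ we have $m_r>l_r>m_{r+1}$ and $s_{l_r}\in[z_r,z_r+K]$. Use \eqref{e:link2} to pass from $m_r$ to $l_r$, and \eqref{e:link} to pass from $m_p$ to $t$. The remaining stretches $[0,s_{m_1}]$ and $[s_{l_r},s_{m_{r+1}}]$ are disjoint subsets of $O$, and on them we use \eqref{e:skip}. Together,
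$$t-\widehat\Lambda(\tau_\alpha)\le(1+5C_1)\kappa+p\,(5C_1K+2)\,\omega^*+o(1).$$
Letting $n\to\infty$, then $K\to\infty$, and then $\kappa\to0$ proves \eqref{e:goal}. \\

\noindent{\em Case $\xi<0$.} One extrapolation is enough. For large $K$ choose $m\in\cK$ with $\bar s_m\in[t-K-1,t-K]$. By \eqref{e:loc}, $v=t-s_m$ is within $C_2+1$ of $K$. The function $e^{-\vartheta s}y(s)$, with $y$ as in section \ref{s:ex}, is nondecreasing. So $\mu_m$ and $d_m$ are at most $\varphi_m\le y(s_m)\le e^{M-\vartheta v}$. By \eqref{e:eq}, $m\ge\alpha e^K(|\cB_\alpha|\vee1)$. Now \eqref{e:link} gives, with $C$ free of $K$ and $n$,
$$t-\widehat\Lambda(\tau_\alpha)\le Ce^{|\xi|K}\Big(e^{-\vartheta K}+e^{-\sigma K}(|\cB_\alpha|\vee1)^{-\sigma}\Big)+o(1).$$
If $\xi>-1/2$, take $\sigma\in(|\xi|,1/2)$. If $|\cB_\alpha|\to\infty$ in probability, shrink $E_n$ so that this holds uniformly on $E_n$. In both cases \eqref{e:goal} follows as $K\to\infty$. \hfill$\Box$

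\subsection{Relabelling the slow part of a contamination}

Consider a monotone model. Let $\ell(s)$ be the right-continuous version of $dH/dF$ at $Q(s)$, so that $\ell\ge1-\varepsilon$. With $D=e^\varphi$ we have
$$D(s)=\int_s^\infty\ell(u)e^{s-u}\,du+e^s\bar H(x_+).$$
Hence $D'=g$ almost everywhere, where
\begin{equation}\label{e:g}
g(s):=D(s)-\ell(s)=\int_{(s,\infty)}e^{s-u}\,d\ell(u)+e^s\bar H(x_+)\ge0.
\end{equation}

Let $\lambda_j=\log\ell(j+1)-\log\ell(j)$. For $\eta\in(0,1/2]$ define $\psi$ by $\psi(0)=0$ and
$$d\psi=\min(1,\eta/\lambda_j)\,d\log\ell\quad\text{on }(j,j+1].$$
Thus $\psi(j+1)-\psi(j)=\min(\lambda_j,\eta)$, and both $\psi$ and $\chi=\log\ell-\psi$ are nondecreasing. Define a probability distribution $F^\circ$ and a number $\varepsilon^\circ$ by
\begin{equation}\label{e:relabel}
(1-\varepsilon^\circ)\,dF^\circ(x)=(1-\varepsilon)\,e^{\psi(\Lambda(x))}\,dF(x).
\end{equation}

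\begin{lemma}\label{l:relabel}
We have $0\le\varepsilon^\circ\le\varepsilon$, and $H=(1-\varepsilon^\circ)F^\circ+\varepsilon^\circ G^\circ$ for a continuous distribution $G^\circ$. The density $dH/dF^\circ$ is nondecreasing on $(-\infty,x_+)$, and
\begin{equation}\label{e:tail}
1\le\frac{(1-\varepsilon^\circ)\bar F^\circ(Q(s))}{(1-\varepsilon)e^{\psi(s)-s}}\le e^{4\eta}.
\end{equation}
If $\eta=\eta_n\to0$, then $(F_n^\circ,G_n^\circ,\varepsilon_n^\circ)$ is a monotone model with index $\xi$.
\end{lemma}

\begin{proof}
The first assertions follow from $1-\varepsilon\le(1-\varepsilon)e^\psi\le\ell$ and from $dH/dF^\circ\propto e^\chi$. If $\varepsilon^\circ=0$, take $G^\circ=F^\circ$. The ratio in \eqref{e:tail} equals $\int_0^\infty e^{\psi(s+u)-\psi(s)-u}du$, and $0\le\psi(s+u)-\psi(s)\le\eta(u+2)$. This gives \eqref{e:tail}.

If $\eta_n\to0$, then $\Lambda^\circ(Q(s))=s-\psi(s)+o(1)$ uniformly in $s$, and the increments of $\psi$ over intervals of bounded length vanish uniformly. So if $Q^\circ(s')=Q(s)$, then $s\ge s'-o(1)$ and $Q^\circ(s'+v)=Q(s+v+o(1))$ for fixed $v$. Hence (M1) carries over to $F^\circ$.
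\end{proof}

In the relabelled model, the labels are independent given the data. The observation $X_i$ is regular with conditional probability $\pi(X_i)$, where $\pi(x)=(1-\varepsilon)e^{-\chi(\Lambda(x))}$ for $x<x_+$ and $\pi(x)=0$ otherwise. Note that $\pi$ is nonincreasing.

\subsection{Proof of Theorem \ref{t:iff}}

For sufficiency, take $\alpha<\alpha''<\alpha'$ and $\beta=\alpha'-\alpha''$, and apply Theorems \ref{t:valid} and \ref{t:power} to $\widehat\tau_{\alpha''}$ with a small fixed $\delta$.

Now let a monotone model, with any index, fail \eqref{e:abrupt}. There are then $M,d>0$ and $\eta=\eta_n\to0$ such that, along a subsequence,
$$\sum_{j<N}\min(\Delta_j,\eta^2)\ge d,\qquad\text{where }J_n(M)=\{0,\dots,N-1\}.$$
We relabel with this $\eta$ and argue along the subsequence. \\

\noindent{\em The relabelled tail is heavier.} On $[0,N]$ both $\ell$ and $g$ are at most $D\le e^M$. Put $\lambda_i'=\lambda_i$ for $i<N$, and $\lambda_N'=1$. Splitting the integral in \eqref{e:g} at $N$ gives
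$$\Delta_j\le D(j+1)-D(j)\le\sum_{i=j}^Ne^{M+1+j-i}\lambda_i'.$$
For large $n$ all $\lambda_i'$ lie in $[0,M+1]$. For $\lambda$ in this interval,
$$\sum_{r\ge0}\min(e^{M+1-r}\lambda,\eta^2)\le C\min(\lambda,\eta),$$
with $C$ depending only on $M$, because $\min(x,\eta^2)\le\min(x,\eta\sqrt x)$. Since $\min(\cdot,\eta^2)$ is subadditive, we get $d\le C(\psi(N)+\eta)$. So $\psi(N)\ge d'$ eventually, for a constant $d'\in(0,1)$. \\

\noindent{\em The original oracle exceeds its level in the relabelled model.} Take $\alpha\le e^{-M}/4$. Let $R^*$ be the number of Benjamini--Hochberg rejections when the $p$-value $\bar F(X_1)$ is replaced by zero, and put $t^*=\log(n/(\alpha R^*))$. By the usual leave-one-out identity, see \cite{fz}, almost surely $1\in\cB_\alpha$ if and only if $X_1\ge Q(t^*)$, and in that case $|\cB_\alpha|=R^*$. With \eqref{e:tail}, the FDR of $\cB_\alpha$ in the relabelled model is
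$$\FDR^\circ(\cB_\alpha)=n(1-\varepsilon^\circ)\,\EE\frac{\bar F^\circ(Q(t^*))}{R^*}\ge(1-\varepsilon)\,\alpha\,\EE e^{\psi(t^*)}.$$
If $t^*<N$, then $R^*\ge2$, as $N\le\log n$. The number of $X_2,\dots,X_n$ above $Q(t^*)$ is then
$$R^*-1\ge\frac{ne^{-t^*}}{2\alpha}\ge\frac{n\bar H(Q(t^*))}{2\alpha e^M}\ge2n\bar H(Q(t^*)).$$
The maximal inequality for the nonnegative martingale $\#\{i\ge2:X_i>x\}/\bar H(x)$ shows that this has probability at most $1/2$. Hence $\FDR^\circ(\cB_\alpha)\ge(1-\varepsilon)\,\alpha\,(1+d'/2)$. \\

\noindent{\em So does any rule that contains it.} Given the data and $\cR$, the expected FDP in the relabelled model is the average of $\pi(X_i)$ over $\cR$. Since $\pi$ is nonincreasing and $\cB_\alpha$ consists of the largest observations, enlarging $\cB_\alpha$ cannot lower this average. Thus
$$\FDR^\circ(\cR)\ge\FDR^\circ(\cB_\alpha)-\PP(\cR\not\supseteq\cB_\alpha).$$
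The last probability is the same in both models. Put $\alpha'=\alpha(1+d'/4)$. Every rule with $\limsup_n\FDR^\circ\le\alpha'$ then has $\limsup_n\PP(\cR\not\supseteq\cB_\alpha)\ge\alpha d'/4$, and the oracle cannot be matched. \hfill$\Box$

\subsection{Proof of Theorem \ref{t:heavy}}

{\em Part 1.} Relabel with a fixed $\eta\in(0,1/2]$. Let $\tau^\circ$ be the oracle fence for $F^\circ$ at level $\alpha_\eta=\alpha e^{-3\eta}$, and put $t^\circ=\Lambda(\tau^\circ)$. We show that $\PP(\widehat\tau_\alpha\le\tau^\circ)\to1$. Part 1 then follows from Lemma \ref{l:relabel}, by letting $\eta_n\to0$ slowly enough.

The first step in the proof of Lemma \ref{l:typical} applies to $F^\circ$, so we may include $\{\tau^\circ\ge Y_k\}$ in $E_n$. Suppose that $\widehat\tau_\alpha>\tau^\circ$ at some outcome in $E_n$, with $n$ large. By \eqref{e:fence} and part 3 of that lemma,
\begin{equation}\label{e:notstop}
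\widehat\Lambda(Q(s))\le s-\varphi(s)+M\qquad\text{for }s_k\le s\le t^\circ.
\end{equation}
For a small $\zeta\le\zeta_0$, call $m\in\cK$ {\em quiet} if $s_m\le t^\circ$ and $\mu_m+\omega_m\le\zeta$. The rank $k$ is quiet, since $\varphi_k\to0$ by (M2). Because $h_{-\xi}\le1/\xi$, the error in Lemma \ref{l:link} at a quiet rank satisfies
$$\rho\le(C_1/\xi+2)\zeta+o(1),$$
whatever the fixed value of $V$. We take $\zeta$ so small that eventually $\rho\le1$. \\

\noindent{\em Quiet ranks occur at bounded distances.} Let $K=\lceil2(M+1)/\zeta\rceil$. Suppose that $m$ is quiet and that $s_m+V<t^\circ$. Comparing \eqref{e:link} and \eqref{e:notstop} at $s_m+V$, and using $d_m\le\varphi_m$, gives
$$\varphi(s_m+V)-\varphi_m\le M+1.$$
Consequently
$$W_me^{M+1-V}\ge\bar H(Q(s_m+V))\ge\bar F^\circ(\tau^\circ)\ge\alpha_\eta/n.$$
By part 2 of Lemma \ref{l:typical}, we can thus fix $V$, independently of $m$ and $n$, such that all of $l=m/2,\dots,m/2^K$ belong to $\cK$ and satisfy $\omega_l\le\zeta/2$ and $s_l<s_m+V$. Their values $\mu_l$ add up to at most $M+1$, so one of them is quiet. It follows that there are quiet ranks $k=m_0>m_1>\dots>m_p$ such that consecutive points of $s_{m_0},\dots,s_{m_p},t^\circ$ are at most $V$ apart. The number $p$ need not be bounded. \\

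\noindent{\em At a quiet rank, $\varphi$ is close to $\log\ell$.} By \eqref{e:g}, $e^{-s}g(s)$ is nonincreasing. Since $s_m-s_{2m}\ge1/2$,
$$g(s_m)/4\le D(s_m)-D(s_{2m})\le\mu_mD(s_m).$$
Put $j_m=\lceil s_m\rceil$. Again by \eqref{e:g}, $0\le\ell(j_m)-\ell(s_m)\le e\,g(s_m)$. So, for small $\zeta$ and an absolute constant $C_3$,
\begin{equation}\label{e:close}
|\log\ell(j_m)-\varphi_m|\le C_3\mu_m.
\end{equation}

\noindent{\em The errors do not accumulate.} Choose $\zeta$ so small that eventually $\rho+2\zeta+2C_3\zeta\le\eta$. Let $m>l$ be consecutive ranks of the chain. By \eqref{e:link2}, \eqref{e:close} and $\widehat\varphi_l\ge\widehat\varphi_m$,
$$\widehat\varphi_l-\widehat\varphi_m\ge\Big(\sum_{j_m\le j<j_l}\lambda_j-\eta\Big)_+\ge\sum_{j_m\le j<j_l}(\lambda_j-\eta)_+=\chi(j_l)-\chi(j_m).$$
Also $\chi(j_k)\le o(1)$, by \eqref{e:close}. Summing along the chain gives $\widehat\varphi_m\ge\chi(j_m)-o(1)$ for $m=m_p$. Hence
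$$d_m\le\psi(j_m)+C_3\zeta+o(1)\le\psi(t^\circ)+\eta+C_3\zeta+o(1).$$
A last application of \eqref{e:link}, followed by \eqref{e:tail}, yields
$$\widehat\Lambda(\tau^\circ)\ge t^\circ-\psi(t^\circ)-2\eta-o(1)\ge-\log\bar F^\circ(\tau^\circ)-3\eta.$$
Therefore $ne^{-\widehat\Lambda(\tau^\circ)}\le\alpha(R(\tau^\circ)\vee1)$. This contradicts $\widehat\tau_\alpha>\tau^\circ$. As $\nu$ in Lemma \ref{l:typical} is arbitrary, part 1 is proved. \\

\noindent{\em Part 2.} Work in the model of part 1, on the event $\widehat\tau_\alpha\le\tau^\circ_{\alpha_n}$. Suppose that $r=|\cR|>R(\widehat\tau_\alpha)\vee r_n$, and put $Y_{n+1}=-\infty$. Then $Y_{r+1}<\tau^\circ_{\alpha_n}$, and so $n\bar F^\circ(Y_{r+1})>\alpha_nr$.

The process $S(x)=\sum_i\pi(X_i)1\{X_i>x\}$ has mean $n(1-\varepsilon^\circ)\bar F^\circ(x)$. Since $\pi$ is nonincreasing, \eqref{e:lln} gives
$$\sum_{i\in\cR}\pi(X_i)\ge S(Y_{r+1})\ge(\alpha-o_\PP(1))\,r.$$
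Given the data and $\cR$, the number of regular observations in $\cR$ has the left side as its mean, and has variance at most $r$. Since $r>r_n\to\infty$, Chebyshev's inequality completes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{p:order}}

The expected number of observations above $\log(n/\alpha)$ is at least $\sqrt\alpha\,n^{1/4}$, and the oracle flags them all.

On $x>0$ let $f_0(x)=(1-\varepsilon)e^{-x}$ and $f_1(x)=\varepsilon e^{-x/2}/2$, so that $H$ has density $f_0+f_1$. Take a smooth nonincreasing function $b$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$, and put
$$f^\circ(x)=f_0(x)^{b(x/\log n)}\,f_1(x)^{1-b(x/\log n)}.$$
For large $n$ we have $f_1\le f_0$ on $(0,\frac14\log n]$, and hence $f_1\le f^\circ\le f_0+f_1$ everywhere. Let $(1-\varepsilon^\circ)F^\circ$ have density $f^\circ$, and regard the rest of $H$ as outliers. Then $\varepsilon^\circ\le\varepsilon+n^{-1/8}$, which gives (M2).

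Uniformly in $x$, $(\log f^\circ)'$ lies in a fixed interval $[-C,-1/2]$ and $(\log f^\circ)''=O(1/\log n)$. The excess distributions of $F^\circ$ are therefore uniformly close to exponential ones, and (M1) holds with $\xi=0$.

Under the two descriptions of $H$, the conditional probabilities that an observation is regular add up to $(f_0+f^\circ)/(f_0+f_1)\ge1$. The two false discovery rates of any rule thus add up to at least $\PP(\cR\ne\emptyset)$. \hfill$\Box$

\end{document}
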